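\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Model-Free Asymptotic Tracking of Robustly Feasible Trajectories for Unknown Continuous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns output tracking for discrete-time systems whose output is an unknown continuous function of finitely many earlier outputs and one delayed input. A single controller is constructed that knows only the input set, the output manifold and the delay. It knows no order, control direction, influence matrix or modulus of continuity. If the desired trajectory is reachable and robustly feasible, and noise vanishes, then the tracking error converges to zero whenever the output stays bounded. On compact output manifolds, including compact Lie groups, convergence therefore holds from every initial state. For compact input and output sets and recurrent families of trajectories the result is exact: the controller succeeds on the whole interior of the class of systems that can be made to track when the model is known. Controllability alone is not enough. Every deterministic controller fails to regulate some continuous system that can reach any output in one step, and randomization cannot guarantee any fixed positive probability of success. For unbounded output spaces, with compact input set or unit delay, a separation principle is proved: under the same two assumptions, a class of systems admits a common tracking controller exactly when one controller achieves a common ultimate bound. Robustness to small persistent noise and an almost sure self-tuning property are also obtained for bounded runs, the latter for unit delay and feasibility from every state.
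\end{abstract}

\section{Introduction}\label{sec:intro}

A model-free controller has to steer a system along a desired trajectory using only the inputs it has applied and the outputs it has measured. Sanyal~\cite{sanyal19} posed this problem in discrete time under very weak hypotheses: the input-output map is unknown and merely continuous, its order is known, and the system is input-output controllable. The aim was to track any feasible trajectory without fast sampling, and the extension to Lie groups was left open. This paper asks when the tracking error can be driven to zero in that setting. The answer depends on a topological property of the way the input acts on the output.

Existing guarantees use more information than continuity. The schemes in~\cite{fliess,sanyal19,sanyal20} rest on an ultra-local model with a designed influence matrix, and the estimates in~\cite{sanyal19} require bounded increments of a lumped unknown term. Teng et al.~\cite{teng} showed that this term depends on the input, so that even local stability depends on how well the designed matrix matches the true one. Model-free adaptive control~\cite{hou} uses Lipschitz, sign and dominance conditions. Universal controllers exist for linear systems~\cite{martensson}. For $y_{k+1}=f(y_k)+u_k+w_{k+1}$ with unknown scalar Lipschitz $f$, Xie and Guo~\cite{xieguo} gave a nearest-neighbor tracking law, and proved that boundedness can be guaranteed exactly when the Lipschitz constant is below $3/2+\sqrt2$. Boundedness for vector states is studied in~\cite{liu}. In both works the input enters additively. Other results bound the number of violations of a tolerance for a known compactly parametrized family~\cite{ho}, bound average regret under smoothness assumptions~\cite{vinod}, or give practical tracking by high-frequency dither~\cite{wang}. For stochastic nonlinear systems, optimal tracking is established in time average in~\cite{portier,li}. We know of no earlier result that gives convergence of the tracking error itself for non-affine multivariable systems under continuity alone.

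The difficulty is that a controller must experiment in order to learn, while convergence allows only finitely many large errors. Without a modulus of continuity, no finite record shows that enough experiments have been made. We prove that experiments can nevertheless stop if the desired trajectory is reachable and \emph{robustly feasible}, meaning that it remains feasible under all small continuous changes of the dynamics. For time-invariant systems with known input delay, the main results are the following.
\begin{enumerate}
\item Under these two assumptions and vanishing noise, one controller achieves asymptotic tracking whenever the output stays bounded. This is always the case on a compact output manifold (Theorem~\ref{thm:main} and Corollary~\ref{cor:compact}).
\item Under the same assumptions, with no noise and with compact input set or unit delay, asymptotic tracking on a class of systems is possible exactly when a common ultimate bound is achievable (Theorem~\ref{thm:sep}).
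\item For compact input and output sets and recurrent families of trajectories, the two assumptions describe exactly the interior of the class of systems that can track with a known model (Theorem~\ref{thm:exact}).
\item Robust feasibility cannot be replaced by controllability, even for randomized controllers (Theorem~\ref{thm:imposs}).
\end{enumerate}
These results concern what feedback can achieve. The controller is discontinuous, its memory grows, and its transients are not bounded in advance.

Several ideas are borrowed. Prediction of continuous systems along arbitrary inputs by local averaging is due to Kulkarni, Posner and Sandilya~\cite{kp,kps}. Search through a dense list of candidates comes from~\cite{martensson}, and the alternative of exploiting a model or else exploring comes from~\cite{kearns}. Stable values are classical~\cite{hurewicz}; see~\cite{franek} for their use in robust solvability of equations. Solving successively refined continuous interpolants exactly underlies simplicial fixed point methods~\cite{eaves}, and a related device is used in deterministic calibration~\cite{kakade}. The waiting argument in Theorem~\ref{thm:imposs} is in the spirit of Gold~\cite{gold}.

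Section~\ref{sec:model} states the model and the assumptions. Section~\ref{sec:obs} constructs an observer for the unknown dynamics. Section~\ref{sec:control} gives the control scheme and proves its tracking and robustness properties. Section~\ref{sec:limits} shows that the assumptions are sharp. Section~\ref{sec:pend} applies the scheme to an inverted pendulum with output on the circle, and Section~\ref{sec:conc} concludes.

\section{System model and assumptions}\label{sec:model}

The output space $Y$ is a smooth $l$-dimensional submanifold of $\bR^p$, without boundary and closed as a subset. Examples are $\bR^l$, $\bS^1$, $\mathrm{SO}(3)$ and $\mathrm{SE}(3)$. By the tubular neighborhood theorem, there are an open set $\cN\supset Y$ and a continuous map $\pi:\cN\to Y$ that fixes every point of $Y$. For $Y=\bR^l$ we take $p=l$ and $\pi$ the identity. Inputs lie in a nonempty closed set $U\subset\bR^m$. Fix $u_*\in U$ and put $U_R=\{u\in U:|u-u_*|\le R\}$. The norm of a tuple of vectors is the largest Euclidean norm of its entries, and $\bN=\{0,1,2,\ldots\}$.

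The system is
\begin{equation}\label{sys}
y_{k+\tau}=\varpi(\xi_k,u_k)+w_{k+\tau},\qquad \xi_k=(y_{k+\tau-\nu},\ldots,y_{k+\tau-1}),
\end{equation}
and the measurements are $y^m_k=y_k+\eta_k$. The delay $\tau\ge1$ is known. The order $\nu\ge1$ and the continuous map $\varpi:Y^\nu\times U\to Y$ are unknown. The disturbance $w_k$ is such that $y_k\in Y$. The time-invariant finite difference model of~\cite{sanyal19} is the case $Y=\bR^l$, $\tau=\nu$. If its forward differences below order $\nu$ are regarded as available when the input is chosen, a shift of index gives $\tau=1$.

The state is
\[
x_k=(y_{k-\nu+1},\ldots,y_k;\,u_{k-\tau+1},\ldots,u_{k-1})\in X:=Y^\nu\times U^{\tau-1},
\]
and $x_0$ is arbitrary. A controller chooses $u_k$ from $y^m_0,\ldots,y^m_k$, its own earlier inputs and the desired trajectory. Controllers are deterministic unless stated otherwise. A \emph{run} is a solution of \eqref{sys} together with its measurements, and its \emph{noise level} is
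\[
\bar\delta=\limsup_{k\to\infty}\max\{|w_k|,|\eta_k|\}.
\]
Let $\cF(x,u)$ be the value of $y_{k+\tau}$ when $(x_k,u_k)=(x,u)$ and $w=0$. The map $\cF:X\times U\to Y$ is continuous.

The desired trajectory $y^d$ belongs to a nonempty family $\cR\subset Y^{\bN}$ that is compact in the product topology and invariant under the shift $(r_0,r_1,\ldots)\mapsto(r_1,r_2,\ldots)$. For example, $\cR$ may be the closure of the set of shifts of one bounded trajectory. All values of members of $\cR$ lie in one compact set $Y_\cR$. The controller need not know $\cR$. For $r\in\cR$ and $k\ge\nu$, let $\xi^r_k=(r_{k+\tau-\nu},\ldots,r_{k+\tau-1})$, and write $\xi^d_k$ when $r=y^d$.

\begin{assumption}[Reachability]\label{as:reach}
For every $x_0\in X$, $r\in\cR$ and $\eps>0$, there are $N\ge\nu$ and inputs $u_0,\ldots,u_{N-1}$ that give $|\xi_N-\xi^r_N|<\eps$ when $w=0$.
\end{assumption}

A point $y\in Y$ is a \emph{$\sigma$-stable value} of a continuous map $h:V\to Y$ if it is attained by every continuous $h':V\to Y$ with $|h'-h|<\sigma$ on $V$. For $r\in\cR$, put $h_r(u)=\varpi(r_0,\ldots,r_{\nu-1},u)$. Feasibility of $\cR$ means that $r_\nu$ is always a value of $h_r$. We require a stable value.

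\begin{assumption}[Robust feasibility]\label{as:feas}
There are $\sigma>0$ and a compact set $V\subset U$ such that, for every $r\in\cR$, the point $r_\nu$ is a $\sigma$-stable value of $h_r|_V$.
\end{assumption}

Neither $\sigma$ nor $V$ is known to the controller. Assumption~\ref{as:feas} concerns only the desired trajectories. Away from them, the input may have little or no immediate effect.

\begin{problem}\label{prob}
Given $Y$, $U$ and $\tau$, find one controller that achieves $y_k-y^d_k\to0$ for as large a class of systems \eqref{sys} as possible.
\end{problem}

The following result gives conditions under which Assumption~\ref{as:feas} can be checked without quantitative knowledge of the system.

\begin{proposition}\label{prop:criteria}
Assumption~\ref{as:feas} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $Y=\bR$, $U$ is path connected, and each $h_r$ takes values on both sides of $r_\nu$.
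\item[(b)] For each $r\in\cR$, there is a closed $l$-dimensional ball, topologically embedded in $U$, on which $h_r$ is one-to-one and in whose interior it takes the value $r_\nu$.
\item[(c)] $U=Y$ is a compact connected Lie group, and each $h_r$ has nonzero degree.
\end{enumerate}
\end{proposition}
\begin{proof}
A stable value remains stable when $V$ is enlarged or $\sigma$ is decreased. By compactness of $\cR$, it is therefore enough to find $\sigma$ and $V$ that serve all trajectories near a given $r$. In case (a), let $V$ be a path joining two inputs whose values lie on opposite sides of $r_\nu$, and apply the intermediate value theorem. In case (b), let $V$ be the ball, shrunk so that its image lies in a chart. A continuous one-to-one map of a ball has degree $\pm1$ at the image of an interior point~\cite{deimling}. The degree is unchanged by small changes of the map and the value, and a value of nonzero degree is attained. In case (c), uniformly close maps are homotopic, by applying $\pi$ to the segment between them, and maps of nonzero degree are onto.
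\end{proof}

Case (b) includes continuously differentiable systems that are feasible with interior inputs at which the input Jacobian has rank $l$. Case (a) allows dead zones and reversals of the control direction.

\section{Model-free observer for the input-output dynamics}\label{sec:obs}

The observer estimates $\cF$ by local averages at all scales. Its estimate is continuous in the input, which is what allows Assumption~\ref{as:feas} to be applied to it.

\subsection{Observer Design}

Regard $\bR^p$ and $\bR^m$ as subsets of their one-point compactifications $\bS^p$ and $\bS^m$. The space $Z=(\bS^p\times\bS^m)^{\bN}$ is compact and metrizable. Fix a metric $\varrho$ for it. The regressor at time $k$ for a candidate input $u$ is
\[
z_k(u)=\big((y^m_k,u),(y^m_{k-1},u_{k-1}),(y^m_{k-2},u_{k-2}),\ldots\big)\in Z,
\]
where entries with negative time index are set to zero. Write $z_k=z_k(u_k)$.

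For each $j\ge1$, fix a cover of $Z$ by finitely many closed balls of radius $2^{-j}$. Call them the \emph{cells of depth $j$}, let $P_j$ be their number, and put $M_j=2^jP_j$. The \emph{label} $\ell_c$ of a cell $c$ of depth $j$ is the average of $y^m_{i+\tau}$ over the first $M_j$ times $i\ge0$ at which $z_i\in c$. The cell is \emph{mature} once these measurements have been made. Only finitely many cells are mature at any time. If $c$ has center $\zeta_c$, put
\[
b_c(z)=\max\{2^{1-j}-\varrho(z,\zeta_c),0\}.
\]
We add one cell of depth $0$, equal to $Z$, which is always mature and has $\ell_c=0$ and $b_c=1$.

With $c$ and $c'$ ranging over the cells that are mature at time $k$, the observer is
\begin{equation}\label{observer}
\hat\cF_k(z)=\frac{\sum_c\lambda_c(z)\,\ell_c}{\sum_c\lambda_c(z)},\qquad
\lambda_c(z)=b_c(z)\prod_{c'\text{ deeper than }c}\varrho(z,c').
\end{equation}
A deepest mature cell with $b_c(z)>0$ has $\lambda_c(z)>0$, since $z$ lies in no deeper mature cell. So the denominator is positive and $\hat\cF_k$ is continuous. Let $J_k(z)$ be the greatest depth of a mature cell containing $z$. By \eqref{observer},
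\begin{equation}\label{depth}
\lambda_c(z)>0\ \Longrightarrow\ c\text{ has depth }j\ge J_k(z),\text{ and }\varrho(z,\zeta_c)<2^{1-j}\text{ if }j\ge1.
\end{equation}

\subsection{Convergence of the Observer}

The following two results hold for arbitrary inputs. No excitation is required.

\begin{lemma}\label{lem:depth}
In every run, $J_k(z_k)\to\infty$.
\end{lemma}
\begin{proof}
If $J_k(z_k)<j$, then $z_k$ lies in an immature cell of depth $j$. A cell is visited at most $M_j+\tau$ times before it matures. Hence $J_k(z_k)<j$ for at most $P_j(M_j+\tau)$ values of $k$.
\end{proof}

\begin{lemma}\label{lem:acc}
Let $K\subset X\times U$ be compact and let $\eps>0$. There is $\delta>0$ such that every run with $\bar\delta<\delta$ has integers $j_0,k_0$ with the following properties for $k\ge k_0$.
\begin{enumerate}
\item[(a)] If $(x_k,u_k)\in K$, then $|y_{k+\tau}-\cF(x_k,u_k)|<\eps$.
\item[(b)] If $(x_k,u)\in K$ and $J_k(z_k(u))\ge j_0$, then $\hat\cF_k(z_k(u))\in\cN$ and
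\[
\big|\pi\big(\hat\cF_k(z_k(u))\big)-\cF(x_k,u)\big|<\eps.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\cF(K)\subset Y$ is compact. Choose $\eps_1\in(0,\eps)$ such that $y\in\cF(K)$ and $|a-y|<\eps_1$ imply $a\in\cN$ and $|\pi(a)-y|<\eps$. By continuity of $\varpi$ and compactness of $K$, there is $\delta\in(0,\eps_1/4)$ such that
\begin{equation}\label{cont}
|y_{i+\tau}-\cF(x,u)|<\eps_1/4
\end{equation}
whenever $(x,u)\in K$, $|(x_i,u_i)-(x,u)|<3\delta$ and $|w_{i+1}|,\ldots,|w_{i+\tau}|<\delta$. In a run with $\bar\delta<\delta$, choose $k_0\ge\nu+\tau$ such that $|w_i|,|\eta_i|<\delta$ for $i\ge k_0-\nu$. Part (a) follows from \eqref{cont}.

For (b), call the last $\nu$ outputs and the last $\tau$ inputs in a regressor its leading entries. For $k\ge k_0$, the leading entries of $z_k(u)$ are within $\delta$ of $(x_k,u)$. When $(x_k,u)\in K$, they therefore lie in a fixed bounded set. Hence, for $j_0\ge1$ large, every point of $Z$ within $3\cdot2^{-j_0}$ of such a $z_k(u)$ has leading entries within Euclidean distance $\delta$ of those of $z_k(u)$.

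Suppose $J_k(z_k(u))\ge j_0$, and let $c$ have positive weight at $z_k(u)$. By \eqref{depth}, its depth $j$ is at least $j_0$, and each $z_i\in c$ is within $3\cdot2^{-j}$ of $z_k(u)$. If $i\ge k_0$, this gives $|(x_i,u_i)-(x_k,u)|<3\delta$. By \eqref{cont},
\[
|y^m_{i+\tau}-\cF(x_k,u)|<\eps_1/2.
\]
The samples with $i<k_0$ contribute at most
\[
\frac1{M_j}\sum_{i<k_0}\Big(|y^m_{i+\tau}|+\max_K|\cF|\Big)
\]
to $|\ell_c-\cF(x_k,u)|$. This is less than $\eps_1/2$ if $j_0$ is large. Every label with positive weight is then within $\eps_1$ of $\cF(x_k,u)$, and so is their convex combination $\hat\cF_k(z_k(u))$.
\end{proof}

\section{Model-free feedback tracking control}\label{sec:control}

\subsection{Control Scheme}

A \emph{guess} is a tuple $(\mu,g,R,S)$. Here $\mu\le R$ and $S$ are positive integers, and $g:(\bR^p)^\mu\times\bR^m\to\bR^p$ is a polynomial map with rational coefficients. Fix a sequence in which every guess occurs infinitely often.

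The scheme also uses a \emph{recovery rule}, which is any causal control law with a stopping test. The \emph{trivial rule} applies $u_*$ for $\tau-1$ steps and stops. Other rules are needed only to prevent escape to infinity.

The observer \eqref{observer} runs at all times. Control proceeds in episodes. Episode $n$ uses the $n$th guess $(\mu,g,R,S)$ and has three phases.
\begin{enumerate}
\item \emph{Recovery.} Run the recovery rule, which may depend on $n$, until it stops.
\item \emph{Approach.} Let $k$ be the current time. Simulate \eqref{sys} with order $\mu$, map $g$ and $w=0$, starting from the last $\mu$ measurements and the last $\tau-1$ inputs in the regressor. Choose $N\in\{\mu,\ldots,R\}$ and $u_k,\ldots,u_{k+N-1}\in U_R$ to minimize the largest simulated tracking error at the $\mu$ consecutive times ending at $k+N+\tau-1$. Apply these inputs.
\item \emph{Tracking.} At each time $k$, end the episode at once if $|y^m_k|>S$. Otherwise consider the equation
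\begin{equation}\label{law}
\pi\big(\hat\cF_k(z_k(u))\big)=y^d_{k+\tau},\qquad u\in U_R,\quad \hat\cF_k(z_k(u))\in\cN.
\end{equation}
If it has a solution, apply one and remain in this phase. If not, apply an input that minimizes $J_k(z_k(u))$ over $U_R$, and end the episode.
\end{enumerate}
Ties are broken by any fixed rule. Each episode lasts at least one step.

\begin{remark}
The scheme never tests how fast the error decreases. As long as $|y^m_k|\le S$, it experiments only when its own continuous model says that the next desired output is unattainable. Robust feasibility turns that event into evidence that some input has been poorly explored.
\end{remark}

\subsection{Asymptotic Tracking and Robustness}

The key step is that experiments stop.

\begin{lemma}\label{lem:finite}
Let Assumptions~\ref{as:reach} and~\ref{as:feas} hold, and let $K_0\subset X$ be compact. There is $\delta_0>0$ with the following property. No run with $y^d\in\cR$ and $\bar\delta<\delta_0$ has infinitely many episodes, all but finitely many of whose recovery phases stop in $K_0$.
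\end{lemma}
\begin{proof}
We select a guess and show that a late episode using it cannot end.

\emph{Step 1: choice of the guess.} Let $\sigma$ and $V$ be as in Assumption~\ref{as:feas}. Choose $\rho>0$ such that
\begin{equation}\label{rho}
|\varpi(\xi,u)-h_r(u)|<\sigma/2
\end{equation}
for all $r\in\cR$, $u\in V$ and $\xi\in Y^\nu$ with $|\xi-(r_0,\ldots,r_{\nu-1})|<2\rho$.

For a fixed finite input sequence, the error in Assumption~\ref{as:reach} is continuous in $(x_0,r)$. As $K_0\times\cR$ is compact, there is a finite list of input sequences such that, for each $(x_0,r)$ in this set, one of them gives an error below $\rho/4$. Choose $R$ larger than their lengths, and so large that $U_R$ contains their entries and $V$.

Let $K_1\subset X$ be a compact set that contains
\begin{itemize}
\item all states reached from $K_0$ in at most $R+\tau+\nu$ steps, with inputs in $U_R$ and disturbances of norm at most $1$;
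\item all states whose outputs are within $\rho$ of $Y_\cR$ and whose inputs lie in $U_R$.
\end{itemize}
Choose $S$ to exceed by at least $1$ the norm of every output occurring in $K_1$.

Extend $\varpi$ continuously to the ambient space by Tietze's theorem, and approximate the extension on a large ball by a rational polynomial map $g$. Solutions depend continuously on the map, the initial state and the disturbances over a finite horizon. We can therefore choose $g$ and $\delta_0\in(0,1)$ so that the following hold when disturbances and measurement errors are smaller than $\delta_0$.
\begin{enumerate}
\item[(i)] From any state in $K_0$, for any $N\le R$ inputs in $U_R$, the next $N+\tau-1$ outputs are within $\rho/4$ of their simulation by $g$.
\item[(ii)] If $x_k\in K_1$, then $\xi_k$ is within $\rho$ of its disturbance-free prediction from $x_k$.
\end{enumerate}
Decrease $\delta_0$ so that Lemma~\ref{lem:acc} applies with $K=K_1\times U_R$ and $\eps=\min\{\rho,\sigma\}/2$. The guess is $(\nu,g,R,S)$.

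\emph{Step 2: the approach succeeds.} Suppose a run as in the statement exists, and take $j_0,k_0$ from Lemma~\ref{lem:acc}. Our guess is used in arbitrarily late episodes. Take one whose recovery phase stops in $K_0$, at a time after which $k\ge k_0$, all disturbances and measurement errors involved are below $\delta_0$, and
\begin{equation}\label{deep}
J_k(z_k)\ge j_0.
\end{equation}
The last condition can be met by Lemma~\ref{lem:depth}.

By (i), one of the listed input sequences has simulated error below $\rho/2$. So does the minimizing sequence. By (i) again, $|\xi_t-\xi^d_t|<\rho$ at the time $t$ when the tracking phase starts.

\emph{Step 3: the error stays small.} We claim that
\begin{equation}\label{invariant}
x_k\in K_1\quad\text{and}\quad|\xi_k-\xi^d_k|<\rho
\end{equation}
at every time $k$ of this tracking phase, including its last. This holds at $k=t$. Suppose it holds up to time $k$, and that the phase continues. Then $u_k$ solves \eqref{law}. By \eqref{deep} and both parts of Lemma~\ref{lem:acc},
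\[
|y_{k+\tau}-y^d_{k+\tau}|<2\eps\le\rho.
\]
This gives the inequality in \eqref{invariant} at time $k+1$. If $k+1\le t+\tau+\nu$, then $x_{k+1}$ is of the first kind listed in the definition of $K_1$. Otherwise it is of the second kind. The claim follows.

\emph{Step 4: the episode cannot end.} By \eqref{invariant}, $|y^m_k|\le S$ throughout the phase. So the episode can end only at a time $k$ when \eqref{law} has no solution. The input applied at that time minimizes the depth. By \eqref{deep},
\[
J_k(z_k(u))\ge J_k(z_k)\ge j_0\quad\text{for all }u\in U_R.
\]
By Lemma~\ref{lem:acc}(b), the map $h'(u)=\pi(\hat\cF_k(z_k(u)))$ is thus defined and continuous on all of $V$, and is within $\sigma/2$ of $\cF(x_k,\cdot)$.

Now $\cF(x_k,\cdot)=\varpi(\xi,\cdot)$, where $\xi$ is the disturbance-free prediction of $\xi_k$. By (ii) and \eqref{invariant}, $|\xi-\xi^d_k|<2\rho$. Let $r\in\cR$ be $y^d$ shifted by $k+\tau-\nu$ steps. Then \eqref{rho} gives $|h'-h_r|<\sigma$ on $V$. By Assumption~\ref{as:feas}, $h'$ attains $r_\nu=y^d_{k+\tau}$. So \eqref{law} has a solution after all. The episode never ends, which contradicts the existence of infinitely many episodes.
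\end{proof}

The main result can now be stated.

\begin{theorem}\label{thm:main}
Let the system \eqref{sys} satisfy Assumptions~\ref{as:reach} and~\ref{as:feas}. Consider runs of the scheme with $y^d\in\cR$ in which every recovery phase stops.
\begin{enumerate}
\item[(a)] If $\bar\delta=0$ and the states at which the recovery phases stop form a bounded set, then the inputs and outputs are bounded and $y_k-y^d_k\to0$.
\item[(b)] For every compact $K\subset X\times U$ and $\eps>0$ there is $\delta>0$ such that
\[
\limsup_{k\to\infty}|y_k-y^d_k|\le\eps
\]
in every run with $\bar\delta<\delta$ and $(x_k,u_k)\in K$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (b), let $K_0$ be the projection of $K$ to $X$. Take $\delta$ small enough for Lemma~\ref{lem:finite}, and for Lemma~\ref{lem:acc} with accuracy $\eps/2$. There is then a last episode. Its first two phases are finite, so $u_k$ solves \eqref{law} for all large $k$. Lemmas~\ref{lem:depth} and~\ref{lem:acc} give $|y_{k+\tau}-y^d_{k+\tau}|<\eps$ for all large $k$.

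For (a), Lemma~\ref{lem:finite} again gives a last episode. In its tracking phase $|y^m_k|\le S$ and $u_k\in U_R$. Since $\eta_k\to0$, the whole run lies in a compact set $K$. Part (b) now applies with every $\eps>0$.
\end{proof}

With the trivial recovery rule, the scheme depends only on $Y$, $U$ and $\tau$. We call it the \emph{universal controller}.

\begin{corollary}\label{cor:compact}
Apply the universal controller to a system of any order that satisfies Assumptions~\ref{as:reach} and~\ref{as:feas}, with any $y^d\in\cR$ and any initial state. If $\bar\delta=0$, then either the output is unbounded or $y_k-y^d_k\to0$. If $Y$ is compact, the second alternative always holds. If $Y$ and $U$ are both compact, the ultimate tracking error tends to zero with $\bar\delta$, uniformly over runs.
\end{corollary}
\begin{proof}
When the trivial rule stops, all inputs in the state equal $u_*$. If the outputs are bounded, Theorem~\ref{thm:main}(a) therefore applies. The last statement is Theorem~\ref{thm:main}(b) with $K=X\times U$.
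\end{proof}

\begin{remark}
Let $U=Y$ be a compact connected Lie group, and let $\varpi(\xi,\cdot)$ have nonzero degree for every $\xi$. These maps are onto, so both assumptions hold for $\cR=Y^{\bN}$ by Proposition~\ref{prop:criteria}(c). In the absence of noise, one controller thus makes every such system track every sequence in the group, from every initial state.
\end{remark}

\subsection{A Separation Principle for Unbounded Outputs}

On $Y=\bR$, the first alternative in Corollary~\ref{cor:compact} cannot be removed. The systems of~\cite{xieguo} satisfy both assumptions, and yet no controller keeps all of them bounded when the Lipschitz constant is large. The next result shows that achieving an ultimate bound is the only remaining obstacle.

\begin{theorem}\label{thm:sep}
Let $w=\eta=0$, and suppose that $U$ is compact or $\tau=1$. Let $\cP$ be any class of systems \eqref{sys}, of arbitrary orders, that satisfy Assumptions~\ref{as:reach} and~\ref{as:feas} for $\cR$. The following are equivalent.
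\begin{enumerate}
\item[(a)] One controller achieves $y_k-y^d_k\to0$ for all systems in $\cP$, all initial states and all $y^d\in\cR$.
\item[(b)] For some $B<\infty$, one controller achieves $\limsup_k|y_k|\le B$ for all systems in $\cP$ and all initial states.
\end{enumerate}
\end{theorem}
\begin{proof}
If (a) holds, tracking any fixed member of $\cR$ gives (b). If (b) holds, use the following recovery rule in episode $n$. Restart the controller in (b), and stop once it has produced $n$ consecutive outputs of norm at most $B+1$. This rule always stops. For $n\ge\nu+\tau$, it stops at a state whose outputs are bounded by $B+1$. The inputs in that state lie in the compact set $U$, or are absent if $\tau=1$. Theorem~\ref{thm:main}(a) gives (a).
\end{proof}

\subsection{Self-Tuning under Random Disturbances}

Under zero-mean disturbances, a controller that knows the model minimizes the variance of the error by solving $\varpi(x_k,u_k)=y^d_{k+1}$. The universal controller attains this in the limit along bounded runs, without averaging the error over time. The disturbances need not be small.

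\begin{proposition}\label{prop:self}
Let $Y=\bR^l$, $\tau=1$ and $\eta=0$, and let $U$ be compact. Suppose that for every bounded set of states there is $\sigma>0$ such that each $y^d_k$ is a $\sigma$-stable value of $\varpi(x,\cdot)$ for all $x$ in that set. Under the universal controller, let $x_k$ and $u_k$ be adapted to a filtration $(\cH_k)$ with
\[
\bE[w_{k+1}\mid\cH_k]=0,\qquad\bE[|w_{k+1}|^2\mid\cH_k]\le C,
\]
where the constant $C$ is unknown. Then, almost surely on the event that the output is bounded,
\[
y_k-y^d_k-w_k\to0.
\]
\end{proposition}
\begin{proof}
For a cell $c$ of depth $j$, let $\Sigma_c$ be the sum of $w_{i+1}$ over the first $M_j$ times $i$ with $z_i\in c$, or over all such times if there are fewer. Whether $i$ is included is $\cH_i$-measurable. Orthogonality of martingale differences gives $\bE|\Sigma_c|^2\le CM_j$. Hence
\[
\bE\sum_{j\ge1}\ \sum_{c\text{ of depth }j}|\Sigma_c/M_j|^2\le C\sum_{j\ge1}P_j/M_j=C.
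\]
Almost surely, the contribution of the disturbances to the labels therefore tends to zero uniformly as the depth grows.

Fix a run with this property and with bounded output. The rest of a label is an average of values $\varpi(x_i,u_i)$. The argument for Lemma~\ref{lem:acc}(b) applies to these values. So for each $\eps>0$ there is $j_0$ such that
\[
|\hat\cF_k(z_k(u))-\varpi(x_k,u)|<\eps\quad\text{if }k\ge\nu\text{ and }J_k(z_k(u))\ge j_0.
\]
Consider a late episode with $U_R=U$ and $S>\sup_k|y_k|$. If it ended at time $k$, then Lemma~\ref{lem:depth} and the choice of $u_k$ would give this estimate with $\eps=\sigma$ for all $u\in U$. Equation \eqref{law} would then be solvable. So such an episode cannot end, and there are finitely many episodes. Thus $\hat\cF_k(z_k)=y^d_{k+1}$ for large $k$, and Lemma~\ref{lem:depth} gives $\varpi(x_k,u_k)-y^d_{k+1}\to0$.
\end{proof}

\section{Limits of model-free tracking}\label{sec:limits}

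Throughout this section $w=\eta=0$.

\subsection{Exactness of the Assumptions}

Call a system \emph{trackable} if, for every initial state and every $r\in\cR$, some input sequence gives $y_k-r_k\to0$. The sequence may be computed from the exact model. Call $\cR$ \emph{recurrent} if, for every $r\in\cR$, there are $r'\in\cR$ and $k_i\to\infty$ with
\[
(r'_{k_i},\ldots,r'_{k_i+\nu})\to(r_0,\ldots,r_\nu).
\]
Families of constant, periodic or almost periodic trajectories are recurrent. So is the family of all trajectories in a compact set whose increments obey a given bound. The following result answers Problem~\ref{prob} for open classes of systems.

\begin{theorem}\label{thm:exact}
Let $Y$ and $U$ be compact and let $\cR$ be recurrent. Give the continuous maps $Y^\nu\times U\to Y$ the uniform metric. For any such map $\varpi$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every system in some neighborhood of $\varpi$ is trackable.
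\item[(b)] The system $\varpi$ satisfies Assumptions~\ref{as:reach} and~\ref{as:feas}.
\item[(c)] For every system in some neighborhood of $\varpi$, the universal controller achieves $y_k-y^d_k\to0$ from all initial states and for all $y^d\in\cR$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (c) implies (a).

Suppose (a) holds on a ball of radius $\eps$. Assumption~\ref{as:reach} follows from trackability of $\varpi$. Choose $\sigma>0$ such that $y\in Y$ and $|v|<\sigma$ imply $y+v\in\cN$ and $|\pi(y+v)-y|<\eps$. Let $r\in\cR$, and let $h':U\to Y$ be continuous with $|h'-h_r|<\sigma$. The map
\[
\varpi'(\xi,u)=\pi\big(\varpi(\xi,u)+h'(u)-h_r(u)\big)
\]
is within $\eps$ of $\varpi$, so it is trackable. It satisfies $\varpi'(r_0,\ldots,r_{\nu-1},\cdot)=h'$. Take $r'$ and $k_i$ from recurrence, and inputs with which $\varpi'$ tracks $r'$. Along a subsequence, $u_{k_i+\nu-\tau}$ converges to some $u\in U$. Passing to the limit in \eqref{sys} gives $h'(u)=r_\nu$. So Assumption~\ref{as:feas} holds with $V=U$, which proves (b).

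Suppose (b) holds, and take $V=U$. Choose $\rho$ as in \eqref{rho}. By compactness of $X\times\cR$, finitely many input sequences suffice to achieve $|\xi_N-\xi^r_N|<\rho/2$ from every $(x_0,r)$. Let $\varpi'$ be within $\sigma/2$ of $\varpi$, and so close that the same sequences give an error below $\rho$. Whenever $|\xi_k-\xi^r_k|<\rho$, the map $\varpi'(\xi_k,\cdot)$ is within $\sigma$ of $\varpi(\xi^r_k,\cdot)$, and so attains $r_{k+\tau}$. Using such an input preserves the inequality at time $k+1$. Thus $\varpi'$ can follow $r$ exactly from some time on, and it satisfies Assumption~\ref{as:reach}. It satisfies Assumption~\ref{as:feas} with margin $\sigma/2$. Corollary~\ref{cor:compact} gives (c).
\end{proof}

\subsection{Controllability Is Not Sufficient}

It is natural to ask whether some other controller handles all trackable systems. The answer is negative, even under the strongest form of controllability. Let $Y=U=\bR^2$, write $u_k=(a_k,\theta_k)$, and consider
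\begin{equation}\label{polar}
y_{k+1}=\phi(a_k)(\cos\theta_k,\sin\theta_k),\qquad y_0=(1,0).
\end{equation}
Here $\phi:\bR\to[0,\infty)$ is continuous, has a zero, and satisfies $\phi(a)=|a|$ for $|a|\ge1$. Each such system can be sent to any point of $\bR^2$ in one step and held there.

\begin{theorem}\label{thm:imposs}
For every controller, possibly randomized, and every $\eps>0$, there is a system \eqref{polar} for which $\bP(y_k\to0)\le\eps$. In particular, every deterministic controller fails to regulate some system \eqref{polar} to the origin.
\end{theorem}
\begin{proof}
All intervals below are nonempty open subintervals of $(-1,1)$. An interval $I$ is \emph{visited} at time $k$ if $a_k\in I$. Write $\bP_\psi$ for probabilities when $\psi$ replaces $\phi$ in \eqref{polar}. If two functions agree outside $I$, then runs with the same random seed have the same inputs up to and including the first visit to $I$.

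Let $\Psi$ be the set of continuous, strictly positive functions that equal $|a|$ for $|a|\ge1$. Put
\[
q=\inf\big\{\bP_\psi(I\text{ is visited}):\ \psi\in\Psi,\ \psi=1\text{ on }I\big\}.
\]
For any pair $(\psi,I)$ in this infimum, take infinitely many disjoint subintervals of $I$. Each is visited with probability at least $q$. By Fatou's lemma, infinitely many of them are visited with probability at least $q$. Hence
\begin{equation}\label{io}
\bP_\psi(I\text{ is visited infinitely often})\ge q.
\end{equation}

Choose a pair $(\psi_0,I_0)$ whose probability of a visit is at most $q+\eps$. Let $H$ and $L_0$ be disjoint subintervals of $I_0$. Suppose $\psi\in\Psi$ agrees with $\psi_0$ outside $L_0$. Then the probability of visiting $I_0$ is unchanged, and \eqref{io} applies to $H$. Therefore
\begin{equation}\label{trap}
\bP_\psi(I_0\text{ is visited, and }H\text{ is visited only finitely often})\le\eps.
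\end{equation}

We construct functions $\psi_n\in\Psi$ and nested intervals $L_n$, with $\psi_n=\psi_0$ outside $L_0$ and $\psi_n=2^{-n}$ on $L_n$. Suppose $\psi_n$ and $L_n$ are given. For $T\ge n$, let $E_{n,T}$ be the event that $I_0$ is visited by time $n$ and $H$ is not visited at times $n,\ldots,T$. These events decrease in $T$, and their intersection lies in the event of \eqref{trap}. So there is $T_n$ with
\[
\bP_{\psi_n}(E_{n,T_n})\le\eps+2^{-n}.
\]
Among $2^n(T_n+1)$ disjoint subintervals of $L_n$, some interval $L'_n$ is visited by time $T_n$ with $\bP_{\psi_n}$-probability at most $2^{-n}$. Let $\psi_{n+1}$ be a continuous function that equals $\psi_n$ outside $L'_n$, lies between $2^{-n-1}$ and $2^{-n}$ on $L'_n$, and equals $2^{-n-1}$ on a subinterval $L_{n+1}\subset L'_n$.

The $\psi_n$ converge uniformly to a continuous $\phi\ge0$. Its infimum on $[-1,1]$ is zero, so it has a zero and defines a system \eqref{polar}. Since $\phi=\psi_n$ outside $L'_n$,
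\[
\bP_\phi(E_{n,T_n})\le\eps+2^{1-n}.
\]
Suppose $y_k\to0$. Then $I_0$ is visited, because $\phi=\psi_0$ is bounded away from zero outside $I_0$. Also $H$ is visited only finitely often, because $\phi=1$ on $H$. So $E_{n,T_n}$ occurs for all large $n$. Fatou's lemma gives $\bP_\phi(y_k\to0)\le\eps$.
\end{proof}

\begin{remark}
The systems \eqref{polar} are continuous, of known order and input-output controllable. The hypotheses of~\cite{sanyal19} therefore do not suffice for asymptotic tracking by any method. The obstruction persists in the setting of Theorem~\ref{thm:exact} with $y^d\equiv0$: restrict the inputs to $[-2,2]\times[0,2\pi]$ and regard the plane as part of $\bS^2$.
\end{remark}

Asymptotic convergence in Theorem~\ref{thm:main} also cannot be improved to finite-time convergence, or to any fixed rate. This follows from the standard bisection argument.

\begin{proposition}\label{prop:rate}
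Let $Y=\bR$ and $U=[-1,1]$, and let $\eps_k$ decrease strictly to zero. For every controller and initial output, there is a continuous, strictly increasing $\phi$ that changes sign, such that $y_{k+1}=\phi(u_k)$ gives $|y_k|\ge\eps_k$ for all $k\ge1$.
\end{proposition}
\begin{proof}
Let $[s_0,t_0]=[-1,1]$. Given $u_k$, choose a nondegenerate interval $[s_{k+1},t_{k+1}]\subset(s_k,t_k)$ of at most half the length that does not contain $u_k$. Set $\phi(s_i)=-\eps_i$ and $\phi(t_i)=\eps_i$ for $i=k,k+1$, and interpolate linearly on $[s_k,s_{k+1}]$ and $[t_{k+1},t_k]$. This determines $\phi(u_k)$, and $|\phi(u_k)|\ge\eps_{k+1}$. Finally set $\phi=0$ at the common point of the intervals.
\end{proof}

\section{Application to an inverted pendulum}\label{sec:pend}

Consider the following finite difference model of a pendulum on a cart, with angle $\theta\in\bS^1$ measured from the upward vertical:
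\begin{equation}\label{pend}
\theta_{k+2}=2\theta_{k+1}-\theta_k+\alpha(\theta_k,\theta_{k+1})+\beta(u_k)\cos\theta_k\pmod{2\pi}.
\end{equation}
The unknown continuous function $\alpha:\bS^1\times\bS^1\to\bR$ describes gravity and friction. The unknown continuous map $\beta$ of $\bR$ onto $\bR$ converts the command into cart acceleration, and need not be monotone. Call an angle horizontal if its cosine is zero. The input has no effect at such angles, and the control direction reverses across them. Assume that $\alpha\notin\pi\mathbb Z$ when both arguments are horizontal. This holds if gravity exceeds friction there and the time step is small.

\begin{corollary}
In the absence of noise, the universal controller for $Y=\bS^1$, $U=\bR$ and $\tau=2$ makes every such system \eqref{pend} asymptotically track every sequence with $\inf_k|\cos\theta^d_k|>0$, from every initial state.
\end{corollary}
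\begin{proof}
Let $\cR$ consist of all sequences with $|\cos r_k|\ge c$, where $c>0$. Choose a compact interval $V$ with $\beta(V)\supset[-2\pi/c,2\pi/c]$. A lift of $h_r|_V$ to $\bR$ covers an interval of length $4\pi$. Every continuous map within angle $\pi/2$ of it has a lift that covers an interval of length $2\pi$, and so is onto. This gives Assumption~\ref{as:feas}.

By the condition on $\alpha$, one of $\theta_0,\theta_1,\theta_2$ is not horizontal. Call it $\theta_k$. Then $\theta_{k+2}$ can be chosen freely. If $\theta_{k+1}$ is horizontal, then $\theta_{k+3}$ is a continuous function of $\theta_{k+2}$ of degree two, so both can be made non-horizontal. In either case we obtain two consecutive non-horizontal angles. All later angles can then be set equal to the desired ones. This gives Assumption~\ref{as:reach}, and Corollary~\ref{cor:compact} applies.
\end{proof}

In particular, the controller swings up and balances every system \eqref{pend} in this class, while treating the output as a point of the circle throughout.

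\section{Conclusion}\label{sec:conc}

For continuous discrete-time systems of the form \eqref{sys} with known delay, a single controller asymptotically tracks reachable and robustly feasible trajectories whenever the output stays bounded and the noise vanishes. For compact input and output sets and recurrent families of trajectories, knowledge of the model does not enlarge the open class of systems that can be made to track. Controllability without robust feasibility does not suffice for any controller. Three questions remain open: whether the delay must be known, which condition characterizes the largest open class for systems with zero dynamics, and whether a continuous control law can achieve the same results.

\end{document}
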